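\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic,enumerate,hyperref}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{The price of not waiting in asynchronous learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous methods are used so that no worker has to wait for a straggler, and delay-adaptive step-sizes aim to make this freedom cheap. We determine its worst-case price when each worker owns one block of the model and worker speeds vary arbitrarily. On well-conditioned strongly convex problems, a method that waits reaches accuracy $\eps$ in $O(\log(1/\eps))$ epochs. We prove that every method that does not wait needs $\tilde\Omega(1/\eps)$ epochs, even on a quadratic with $O(\log(1/\eps))$ variables and condition number $O(\log^2(1/\eps))$. The bound allows unlimited memory, communication and delay information. It is matched, up to logarithms, by a memoryless rule that uses no delay information and is also optimal on non-convex problems. Between these extremes, we show that at any sufficiently large fixed condition number, tolerating $t$ stragglers slows the best linear rate by a factor $2^{\Theta(t)}$.
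\end{abstract}

\section{Introduction}

We study how fast an asynchronous algorithm can solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}~P(x)=f(x)+\sum_{j=1}^m R^{(j)}(x^{(j)}),
\end{equation}
where $f$ is smooth, each $R^{(j)}$ is proper, closed and convex, and block $x^{(j)}$ can be updated only by worker $j$. This is the situation when features are distributed over machines, and it is the classical setting of asynchronous iterations \cite{CM,BT}.

A synchronous method runs at the pace of its slowest worker and halts if that worker fails. An asynchronous method keeps going, but its traditional analysis requires a step-size tuned to a bound on the delays. Wu, Magn\'usson, Feyzmahdavian and Johansson \cite{Wu} removed the need to know this bound by measuring delays on-line and adapting the step-size to them. Their work raises a basic question. With the best possible use of such measurements, can a method avoid waiting and still be nearly as fast as a synchronous one, whatever the workers' speeds?

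For problem \eqref{eq:prob} the answer is no, and the loss is exponential. We quantify it by lower bounds that hold for arbitrary update rules, and by algorithms that match them.

\subsection{Algorithms and related work}

\textbf{Async-BCD}: Under arbitrary delays, the classical theory of asynchronous block-coordinate descent (Async-BCD) requires a form of diagonal dominance \cite{CM,BT}. General objectives are usually treated under a delay bound \cite{Tseng,LW,CarsonMa} or a bound on the growth of the delays \cite{Wu2}. The policies in \cite{Wu} and the delay-free method in \cite{DEGAS} are tuned without such bounds, but they let every worker update a block drawn at random from the whole model. Guarantees under arbitrary delays are also known when every worker returns a gradient with respect to the whole variable \cite{DAve,Cohen,Mish}.

\textbf{Lower bounds}: The bounds in \cite{Wu2,TR,Tyurin} limit the information that delayed gradients can deliver. They apply equally to methods that wait, so they do not measure the cost of not waiting. The closest result in spirit is the logarithmic separation between wait-free and waiting algorithms for approximate agreement in \cite{ALS}.

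Our hard instance draws on two ideas. Products of projections can move a vector far while barely shortening it \cite{KP}; see \cite{KKM,GT} for bounds in the opposite direction. Repeated folding produces exponentially many short edges from few constraints \cite{BN}. Unbalanced schedules are also known to slow down best-response dynamics in congestion games \cite{FMS}. Our argument for local methods combines indistinguishability, as in \cite{FLP,HM}, with the locking sequences of \cite{BB}.

\textbf{Update rules}: Ignoring small gains and limiting the size of a move are established devices in game dynamics and distributed flow control \cite{CS,AK}. The former also appears as dry friction in \cite{AA}. Discarding a gradient when the iterate has moved too far is the test used in \cite{Cohen}. Our two algorithms are built from these devices.

\subsection{Contributions}

Time is measured in epochs, in each of which every worker finishes at least one job. Let $\Lambda=LD/\eps$, where $L$ is a smoothness constant, $D$ is the radius of the initial level set and $\eps$ is the target accuracy. Our results are the following.
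\begin{itemize}
\item Any method in which a worker, running alone, eventually solves its own block needs $\tilde\Omega(\Lambda^{1-18/\sqrt\kappa})$ epochs at condition number $\kappa\ge432$. Waiting for all but $O(\log\Lambda)$ workers does not help.
\item The same bound holds, with no assumption about waiting, for every convergent method in which a worker sees its own gradients and the global iteration counter but does not know the number of workers.
\item A memoryless, delay-free rule needs $\tilde O(\Lambda)$ epochs on convex problems and $O(\eps^{-2})$ epochs on non-convex ones, under every schedule.
\item Tolerating $t$ stragglers costs $2^{\Omega(t)}$ epochs, and a delay-adaptive step-size converges linearly at cost $\kappa^{O(t+1)}$, for any number of workers.
\end{itemize}
Table~\ref{tab} compares the two extremes.

\begin{table}[h]
\centering
\caption{Worst-case number of epochs needed to reach an $\eps$-stationary point.}\label{tab}
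\begin{tabular}{lcc}
\toprule
Problem class & Waiting allowed (known) & No waiting (this paper)\\
\midrule
non-convex & $\Theta(L\Delta/\eps^2)$ & $\Theta(L\Delta/\eps^2)$\\
convex & $\tilde O(\sqrt\Lambda)$ & $\tilde\Theta(\Lambda)$\\
strongly convex, $\kappa\ge\ln^2\Lambda$ & $O(\sqrt\kappa\log(\kappa\Lambda))$ & $\tilde\Theta(\Lambda)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Notation and Preliminaries}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^THx$. The gradient with respect to the blocks in $S\subseteq[m]$ is $\nabla_Sf$. A tilde in $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors. Throughout, $P^\star=\inf P$ and $\Delta=P(x_0)-P^\star$ are finite, and the following holds.

\begin{assumption}\label{asm}
There are constants $L_{ij}=L_{ji}\ge0$ with $\sum_iL_{ij}\le L$ for all $j$ such that
\[
\|\nabla_if(x)-\nabla_if(y)\|\le\sum_jL_{ij}\|x^{(j)}-y^{(j)}\|,\quad\forall x,y\in\R^d,~i\in[m].
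\]
\end{assumption}
The matrix $(L_{ij})$ has spectral norm at most $L$, so $f$ is $L$-smooth. The block-wise constant $\hat L$ of \cite{Wu} gives $L\le m\hat L$. If $f$ is $\mu$-strongly convex, we set $\kappa=L/\mu$. For a minimizer $x_\star$, let
\[
D=\sup\Big\{\sum_j\|x^{(j)}-x_\star^{(j)}\|:~P(x)\le P(x_0)\Big\}.
\]
Block $j$ is \emph{$\eps$-stationary} at $x$ if $\|\nabla_jf(x)+\xi\|\le\eps$ for some $\xi\in\partial R^{(j)}(x^{(j)})$. The point $x$ is $\eps$-stationary if all its blocks are.

\section{Algorithms that do not wait}

We first describe the computation model and define what it means not to wait. An example then shows why the existing delay-adaptive policies do not settle the question.

\subsection{Async-BCD with distributed features}

A \emph{schedule} is a sequence $j_0,j_1,\dots$ in $[m]$. Initially all workers read $x_0$. At iteration $k$, worker $j_k$ finishes computing
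\[
g_k=\nabla_{j_k}f(x_{k-\tau_k}).
\]
It writes a value, possibly the old one, to its block and then reads the resulting iterate $x_{k+1}$. The delay $\tau_k$ is therefore the number of iterations by other workers since its last read. A schedule is \emph{fair} if every worker appears infinitely often. A \emph{method} is any deterministic way to choose the written values. Unless stated otherwise, it may use arbitrary private and shared memory.

Similarly to \cite{DAve}, we cut the schedule into \emph{epochs}, the consecutive minimal intervals in which every worker appears. Epochs measure physical time. If every job takes at most one second, so does every epoch. Conversely, any fair schedule can be timed so that each epoch takes half a second, and then no job takes more than one second.

With one shared progress flag per worker, a step of a synchronous gradient method can be emulated in $O(1)$ epochs. The middle column of Table~\ref{tab} thus consists of standard bounds \cite{Nesterov,Carmon}. Such an emulation stops as soon as one worker stalls.

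\subsection{Three classes of methods}

Fix a problem and an accuracy $\eps>0$. A non-empty set $S\subseteq[m]$ is \emph{self-sufficient} for a method if every finite schedule has a finite extension, using exactly the workers in $S$, after which all blocks in $S$ are $\eps$-stationary. No limit is placed on the length of the extension.

\textbf{Resilient methods}: A method is \emph{$t$-resilient} if every non-empty set of at least $m-t$ workers is self-sufficient. When up to $t$ workers stall, the others can still optimize their own blocks.

\textbf{Non-blocking methods}: A method is \emph{non-blocking} if every single worker is self-sufficient. This weak requirement is the analogue of obstruction-freedom \cite{HLM}, and it is what ``no waiting'' means in Table~\ref{tab}. Async-BCD with a fixed step-size in $(0,1/L]$ is non-blocking. So are both adaptive policies of \cite{Wu}, because a worker that runs alone sees zero delay from its second iteration on.

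\textbf{Local delay-adaptive methods}: This class restricts information instead of behaviour. Take scalar blocks, no regularizer and $x_0=0$. A \emph{local} method is a sequence of maps $\mathcal A_1,\mathcal A_2,\dots$. At iteration $k$, worker $j=j_k$ writes the value of $\mathcal A_j$ at the list
\[
\big((l,g_l):~l\le k,~j_l=j\big).
\]
A worker thus knows all its past gradients, counter values and delays. The maps may depend on $L,\mu,\eps$, but not on $m$. This covers coordinate-wise momentum and AdaGrad-type rules with arbitrary dependence on the worker's measured delays. The method is \emph{correct} if, for every $m$, every $\mu$-strongly convex $f$ satisfying Assumption~\ref{asm} and every fair schedule, $x_k$ is $\eps$-stationary for all large $k$.

\subsection{Existing delay-adaptive step-sizes can stall}

The first policy of \cite{Wu} is $\gamma_k=\alpha\max\{\gamma'-\sum_{l=k-\tau_k}^{k-1}\gamma_l,0\}$, with $\alpha\in(0,1]$ and $\gamma'>0$. For Async-BCD it was designed for randomly drawn blocks, and it does not carry over to owned blocks.

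\begin{example}
Let $m=2$, and let worker $1$ perform $\lceil1/\alpha\rceil+1$ iterations before each iteration of worker $2$. From the second of these on, the delay is zero and the step-size is $\alpha\gamma'$. The step-sizes in each delay window of worker $2$ then sum to at least $\gamma'$. Hence block $2$ never moves, although the delays are bounded.
\end{example}

The next section determines how much any better policy can achieve.

\section{Optimal rates without waiting}

Sections~\ref{ssec:lower} and~\ref{ssec:local} give the lower bounds. Sections~\ref{ssec:friction} and~\ref{ssec:quorum} give the algorithms that match them.

\subsection{Lower bound for resilient and non-blocking methods}\label{ssec:lower}

\begin{theorem}\label{thm:lower}
Let $L,\mu,\eps>0$ and $3\le b\le\sqrt{\kappa/48}$, where $\kappa=L/\mu$. Let $r\ge1$ and $m\ge2r+1$ be integers, set $\theta=b/(b+1)$, and suppose that
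\begin{equation}\label{eq:K}
K:=\left\lfloor\frac{(2\theta^2)^r}{6400\,b^2(r+1)}\right\rfloor\ge1.
\end{equation}
There is a $\mu$-strongly convex quadratic $P=f$ on $\R^m$, with scalar blocks and satisfying Assumption~\ref{asm}, with the following property. For every method that is $r$-resilient or non-blocking on this problem, there is a schedule on which all iterates of the first $K$ epochs satisfy
\[
P(x_k)-P^\star\ge\Delta/4
\]
and none of them is $\eps$-stationary.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The quadratic is explicit and does not depend on the method, which may even know it in advance. Its Hessian is banded and has three distinct eigenvalues.

The proof constructs a path with $2^r$ short edges whose vertices lie on one level set of $f$. Every coordinate moves somewhere along the path, but only while its partial derivative is small. The schedule activates the workers in this order. Since they do not wait, they must follow the path approximately, and their errors add up only in squares.

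\subsection{Lower bound for local delay-adaptive methods}\label{ssec:local}

A local method might try to wait. It could watch the counter, or signal to other workers by moving its coordinate and so changing their gradients. No such scheme avoids the lower bound.

\begin{theorem}\label{thm:local}
For $m=2r+2$, the conclusion of Theorem~\ref{thm:lower} also holds for every correct local method.
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

Choosing $r$ and $b$ according to the accuracy gives the following.

\begin{corollary}\label{cor}
There are absolute constants $c,\Lambda_0>0$ such that the following holds for all $\kappa\ge432$ and $\Lambda\ge\Lambda_0$. There is a $\mu$-strongly convex quadratic satisfying Assumption~\ref{asm}, with $m=O(\log\Lambda)$ and $LD/\eps\le\Lambda$, on which every method that is non-blocking, or $t$-resilient with $t\ge2.5\ln\Lambda$, or local and correct, needs at least
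\[
c\,\Lambda^{1-18/\sqrt\kappa}\big/\ln^5\Lambda
\]
epochs to reach an $\eps$-stationary point under some schedule. For $\kappa\ge\ln^2\Lambda$, this is $\Omega(\Lambda/\log^5\Lambda)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

In particular, no non-blocking method reduces the error by a constant factor within a number of epochs that is polynomial in $m$ and $\kappa$. Some lower bound on $\kappa$ is necessary. A quadratic with scalar blocks and $\kappa<2$ is diagonally dominant, and the classical theory \cite{BT} then gives a linear rate per epoch.

\subsection{Convergence of Async-BCD under a delay-free rule}\label{ssec:friction}

On the hard schedule, workers follow tiny gradients over long distances. This changes the gradients of the other workers without reducing the objective. The remedy is to require a decrease for every unit of distance travelled. Set $\eta=\eps/2$ and $\delta=\eps/(8L)$, and let worker $j=j_k$ update $x_{k+1}^{(j)}=x_k^{(j)}+d_k$, where
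\begin{equation}\label{eq:rule}
d_k\in\underset{\|d\|\le\delta}{\arg\min}~\langle g_k,d\rangle+R^{(j)}(x_k^{(j)}+d)+\eta\|d\|.
\end{equation}
Without a regularizer, this is a gradient step with step-size $\delta/\|g_k\|$ if $\|g_k\|>\eta$, and no step otherwise. It needs no counter, no memory and no knowledge of $m$.

\begin{theorem}\label{thm:friction}
Let $\{x_k\}$ be generated by \eqref{eq:rule} under an arbitrary schedule. Then,
\begin{enumerate}[(1)]
\item Every non-empty set of workers is self-sufficient. If the schedule is fair, $x_k$ is $\eps$-stationary for all large $k$.
\item At most $32L\Delta/\eps^2$ epochs end at a point that is not $\eps$-stationary.
\item If $f$ is convex and $\eps\le LD<\infty$, the number of such epochs is at most
\[
1+\frac{32LD}{\eps}\Big(2+\max\Big\{0,\ln\frac{\Delta}{\eps D}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:friction}.\end{proof}

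By (1), the rule belongs to all three classes. For smooth convex problems $\Delta\le LD^2/2$, so (3) gives $O(\Lambda\log\Lambda)$ epochs for large $\Lambda$. This matches Corollary~\ref{cor} up to logarithms when $\kappa\ge\ln^2\Lambda$. In that range, neither strong convexity nor delay information improves the worst-case complexity by more than logarithmic factors.

The bound in (2) is optimal among all methods that access $f$ through gradients, including those that wait. Indeed, for $m=1$ an epoch is one gradient evaluation, and in high dimension $\Omega(L\Delta/\eps^2)$ evaluations are needed to find an $\eps$-stationary point of an $L$-smooth function \cite{Carmon}.

\subsection{Delay-adaptive step-size that tolerates $t$ stragglers}\label{ssec:quorum}

A linear rate can be kept if only a few stragglers must be tolerated. Algorithm~\ref{alg} runs in rounds. It uses the delay-tracking of \cite{Wu} to recognize gradients that were read in the current round, and it ends the round when $m-t$ workers have delivered one. Older gradients are still used if they are provably accurate.

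\begin{algorithm}[h]
\caption{Async-BCD with delay-tracking and a quorum}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Shared variables:} start of the round $s\leftarrow0$, set $\mathcal C\leftarrow\emptyset$.
\FOR{$k=0,1,\dots$: worker $j=j_k$}
\IF{$j\notin\mathcal C$}
\STATE compute $e_k=\sum_iL_{ji}\|x_k^{(i)}-x_{k-\tau_k}^{(i)}\|$.
\STATE if $e_k\le\|g_k\|/2$, \emph{accept}: $x_{k+1}^{(j)}=x_k^{(j)}-g_k/(2L)$.
\STATE if $k-\tau_k\ge s$, add $j$ to $\mathcal C$.
\STATE if $|\mathcal C|=m-t$, start a new round: $s\leftarrow k+1$, $\mathcal C\leftarrow\emptyset$.
\ENDIF
\STATE read $x_{k+1}$, which equals $x_k$ unless a step was accepted.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:quorum}
Suppose that $P=f$ is $\mu$-strongly convex and $0\le t<m$. Algorithm~\ref{alg} is $t$-resilient for every $\eps>0$. Under every schedule, $P(x_k)$ is non-increasing, and after $4n$ epochs
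\[
P(x_k)-P^\star\le\Big(1-\frac1{64\kappa(12\kappa)^{2t}}\Big)^n\Delta.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:quorum}.\end{proof}

Theorem~\ref{thm:lower} with $r=t$ and $b=3$ shows that $\Omega((9/8)^t/t)$ epochs are necessary to bring the error below $\Delta/4$. Hence, for fixed $\kappa\ge432$ and any $m\ge2t+1$, the best $t$-resilient method needs $2^{\Theta(t)}$ epochs for this task. As $\kappa$ grows, the base $2\theta^2$ in the lower bound approaches $2$.

\section{Conclusions}

When workers own their blocks and their speeds are arbitrary, not waiting is expensive. Each tolerated straggler multiplies the worst-case time by a constant, until the complexity is polynomial in $1/\eps$. For $\kappa\ge\ln^2\Lambda$ it levels off at $\tilde\Theta(LD/\eps)$, which a delay-free rule attains. Progress information helps because it lets workers wait for one another. Using it only to scale the steps cannot give the same guarantee.

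The lower bounds use schedules in which relative speeds fluctuate widely. They do not apply to steady speeds, or to systems in which every worker can update every block. Open questions include the logarithmic factors, the exact base of the exponential in $t$, and whether Theorem~\ref{thm:local} extends to local methods that know $m$.

\section*{Appendices}
\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By rescaling $x$ and $f$, we may assume $L=6b$ and $\eps=4b$. Then $\mu\le1/(8b)$. We place the minimizer at the origin and choose the starting point. A translation gives any prescribed $x_0$.

Name the coordinates of $\R^{2r+1}$ as $y_0,y_1^+,y_1^-,\dots,y_r^+,y_r^-$, and introduce the orthonormal coordinates
\[
p_0=y_0,\qquad p_i=\frac{y_i^+-y_i^-}{\sqrt2},\qquad\sigma_i=\frac{y_i^++y_i^-}{\sqrt2}.
\]
Define the symmetric matrix $H=H_r$ by
\begin{equation}\label{eq:H}
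\|y\|_{H_r}^2=p_r^2+\sum_{i=1}^r\Big(b(\sigma_i-p_{i-1})^2+(1-\theta)p_{i-1}^2\Big).
\end{equation}
Note that $b(1-\theta)=\theta\ge3/4$. The form splits into $p_r^2$ and identical $2\times2$ forms in the pairs $(\sigma_i,p_{i-1})$, each with determinant $\theta$ and trace at most $3b$. In the $y$-coordinates, the terms with coefficient $b$ contribute at most $4b$ to each absolute row sum, and the remaining terms at most $1$. Therefore
\begin{equation}\label{eq:Hbounds}
H\succeq\frac1{4b}I,\qquad\sum_i|H_{ij}|\le5b,\qquad H_{jj}\ge\frac b2.
\end{equation}
Let $a_i=(2\theta)^i$ and $Q_r=1+b\sum_{i<r}a_i^2$. Since $9/4\le4\theta^2\le4$, for $r\ge1$ we have
\begin{equation}\label{eq:Q}
ba_r^2/4\le Q_r\le ba_r^2.
\end{equation}
The proof rests on the following path.

\begin{lemma}\label{lem:path}
Let $r\ge0$ and $N=2^r$. There are points $z_0,\dots,z_N\in\R^{2r+1}$ and sets $S_1,\dots,S_N$ of $r+1$ coordinates each, which together cover all coordinates, such that
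\begin{enumerate}[(a)]
\item $z_l-z_{l-1}$ is supported on $S_l$, $\|z_l-z_{l-1}\|_\infty\le3$ and $|p_r(z_l-z_{l-1})|\le2$;
\item $|(H_rz)_j|\le1$ for $j\in S_l$ and $z\in\{z_{l-1},z_l\}$;
\item $p_r(z_N)=-p_r(z_0)=a_r$, and $\|z_l\|_{H_r}^2=Q_r$ for all $l$.
\end{enumerate}
\end{lemma}

Call the first $2r+1$ workers the \emph{core}, and write $y$ for their coordinates. Let
\[
f(x)=\tfrac12\|y\|_H^2+\tfrac12\sum_{j>2r+1}(x^{(j)})^2,\qquad x_0=(z_0,0).
\]
By \eqref{eq:Hbounds}, $f$ is $\mu$-strongly convex and satisfies Assumption~\ref{asm}. Also $\Delta=Q_r/2$.

If $w$ and $w'$ agree outside a set $S$, then
\begin{equation}\label{eq:pyth}
\|w'\|_H^2\le\|w\|_H^2+g^TH_{SS}^{-1}g,\qquad g=(Hw')_S.
\end{equation}
Indeed, $\|w'\|_H^2-g^TH_{SS}^{-1}g$ is the minimum of $\|\cdot\|_H^2$ over all vectors that agree with $w'$ outside $S$.

\textbf{The schedule.} A reference point $z$ traverses the path $K$ times, alternately forwards and backwards. Properties (a) and (b) do not depend on the direction. We track $w=y-z$, which is initially zero, and put $\omega=100b^3(r+1)$. An edge with set $S_l$ is handled as follows.

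If the method is $r$-resilient, the edge is a single \emph{phase}. We stall the $r$ core workers outside $S_l$, run all others until their blocks are $\eps$-stationary, and move $z$ to the end of the edge. Now $|(Hw)_j|\le4b+1\le5b$ for $j\in S_l$. By \eqref{eq:pyth} and \eqref{eq:Hbounds}, $\|w\|_H^2$ has grown by at most $4b(r+1)(5b)^2=\omega$.

If the method is non-blocking, the edge has one phase for each $j\in S_l$. We run worker $j$ alone until its block is $\eps$-stationary, and give coordinate $j$ of $z$ its value at the end of the edge. The point $z$ stays within distance $3$ of that end in the maximum norm, so $|(Hz)_j|\le1+15b$ and $|(Hw)_j|\le20b$. By \eqref{eq:pyth}, $\|w\|_H^2$ grows by at most $(20b)^2/(b/2)=800b\le100b^3$ per phase, hence again by at most $\omega$ per edge. Each worker outside the core receives one iteration per traversal, which does not change $y$.

In both cases every worker appears in every traversal, so the schedule contains at least $K$ complete epochs.

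\textbf{The error stays large.} By \eqref{eq:K} and \eqref{eq:Q}, at the end of every phase
\begin{equation}\label{eq:shadow}
\|w\|_H^2\le2^rK\omega\le\frac{ba_r^2}{64}\le\frac{Q_r}{16}.
\end{equation}
In particular, $\omega\le Q_r/32$. The squared $H$-distance from $z$ to a vertex of the path is at most $5b\cdot9(r+1)\le\omega/20\le Q_r/640$. By (c), the core iterate $y'$ at the end of a phase therefore satisfies
\[
\|y'\|_H\ge\Big(1-\frac14-\frac1{\sqrt{640}}\Big)\sqrt{Q_r}\ge0.7\sqrt{Q_r}.
\]
Every core iterate $y$ during the phase agrees with $y'$ outside the active set, and $|(Hy')_j|\le4b$ on that set. Applying \eqref{eq:pyth} to $y$ and $y'$ gives
\[
\|y\|_H^2\ge0.49\,Q_r-\omega\ge Q_r/4.
\]
This proves $P(x_k)-P^\star\ge\Delta/4$. Finally, \eqref{eq:Hbounds}, \eqref{eq:Q} and \eqref{eq:shadow} give
\[
\|Hy\|^2\ge\frac{Q_r}{16b}\ge\frac{a_r^2}{64}\ge\frac{2\omega}{b}>(2r+1)(4b)^2,
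\]
so some core block is not $\eps$-stationary.\qed

\subsection{Proof of Lemma~\ref{lem:path}}

We use induction on $r$. For $r=0$ we have $H_0=1$, and we take $z_0=-1$ and $z_1=1$.

Suppose that $z_0,\dots,z_N$ is the path for $r-1$, and write $a=a_{r-1}$. Let $n$ be the unit vector with $p_{r-1}=\langle n,\cdot\rangle$. By \eqref{eq:H}, $H_{r-1}n=n$. If $y^{\rm old}$ denotes the first $2r-1$ coordinates of $y$, then
\begin{equation}\label{eq:rec}
\|y\|_{H_r}^2=\|y^{\rm old}\|_{H_{r-1}}^2-\theta p_{r-1}^2+b(\sigma_r-p_{r-1})^2+p_r^2.
\end{equation}
For $v\in\R^{2r-1}$ and $p=\langle n,v\rangle$, define $\Phi_\pm(v)\in\R^{2r+1}$ by
\[
y^{\rm old}=v+ba\,n,\qquad p_r=\pm\theta(p-a),\qquad\sigma_r=\theta(p-a)+(b+1)a.
\]
At this point $p_{r-1}=p+ba$ and $b(\sigma_r-p_{r-1})=-\theta(p-a)$. We record four facts.
\begin{enumerate}[(i)]
\item The coordinate $y_r^\mp$ of $\Phi_\pm(v)$ is constant, and $y_r^\pm$ equals $\sqrt2\,\theta p$ plus a constant.
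\item The $y_r^\pm$-component of $H_r\Phi_\pm(v)$ is $\big(b(\sigma_r-p_{r-1})\pm p_r\big)/\sqrt2=0$.
\item By \eqref{eq:rec}, the first $2r-1$ components of $H_r\Phi_\pm(v)$ are
\[
H_{r-1}v+\big(ba-\theta(p+ba)+\theta(p-a)\big)n=H_{r-1}v.
\]
\item Since $b(1-\theta)^2+\theta^2=\theta$ and $\theta(b+1)=b$,
\[
\|\Phi_\pm(v)\|_{H_r}^2-\|v\|_{H_{r-1}}^2=2bap+b^2a^2-\theta(p+ba)^2+\theta(p-a)^2=ba^2.
\]
\end{enumerate}
Because $p=a$ at $z_N$, the two maps agree there. The new path is
\[
\Phi_+(z_0),\ \dots,\ \Phi_+(z_N)=\Phi_-(z_N),\ \dots,\ \Phi_-(z_0).
\]
Its edges receive the sets $S_l\cup\{y_r^+\}$ in the first half and $S_l\cup\{y_r^-\}$ in the second. Property (a) follows from (i), the formula for $p_r$ and $2\sqrt2\le3$. Property (b) follows from (ii) and (iii). At the two ends $p_r$ equals $-2\theta a$ and $2\theta a$, which together with (iv) gives (c).\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

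We use the normalization and the quadratic of Appendix~\ref{app:lower}, translated so that $x_0=0$. In particular, $\mu\le1/24$ and $L=6b$. Worker $m$ is not coupled to the core, and we call it the \emph{filler}.

The idea is that a core worker cannot rule out a world in which all past changes of its gradient were caused by workers that have since finished. The next lemma provides such workers. Suppose that worker $i$ always receives the derivative of $\frac12(\zeta-Z)^2$ at its own current value $\zeta$. Its values then depend only on the set of iteration numbers at which it is active. A finite non-empty set $I$ of iteration numbers is \emph{locking} for $(i,Z)$ if $|\zeta-Z|\le\eps$ after the iterations in $I$, and this remains true after any further iterations at later times.

\begin{lemma}\label{lem:lock}
For a correct local method and any $i\ge2$, $Z\in\R$ and $k\ge0$, there is a locking set $I$ for $(i,Z)$ with $\min I>k$.
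\end{lemma}

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Fix a smooth, compactly supported $\psi$ with $\psi(v)=v$ on $[-1,1]$. Let $C$ be the sum of the supremum norms of the four second partial derivatives of $\chi(u)\psi(v)$.

\textbf{Padded schedules.} Number the iterations of core workers $\nu=1,2,\dots$. Suppose that the $\nu$th occurs at time $k$ and changes a coordinate by $d_\nu$. Set
\[
Z_\nu=\max\Big\{3\eps,~2\max_{l\le k+1}\|x_l\|_\infty,~2^\nu CL|d_\nu|/\mu\Big\},
\]
and choose a locking set $I_\nu$ for $(m+\nu,Z_\nu)$ with $\min I_\nu>k$. A schedule is \emph{padded} if, for each $\nu$, the times $k+1,\dots,\max I_\nu$ all go to the filler.

Take a finite padded schedule, called the prefix, and a core worker $j$. Continue the prefix forever with iterations of $j$ and their padding. We claim that block $j$ is eventually $\eps$-stationary. Given the claim, the argument for non-blocking methods in Appendix~\ref{app:lower} applies with padded phases, because the filler does not change the core. This proves the theorem.

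\textbf{A second problem.} Let $T$ be the number of core iterations in the prefix, and let $O\subseteq[T]$ contain those not performed by $j$. For $\nu\in O$, let $c_\nu$ be the change in $\nabla_jf$ caused by iteration $\nu$, so that $|c_\nu|\le L|d_\nu|$. Let $\xi_\nu$ be the value of $\xi=x^{(j)}$ at that time. Let $F(\xi)$ be $f$ as a function of $\xi$, with the other coordinates fixed at their values at the end of the prefix. Since $f$ is quadratic, at every time of the run
\begin{equation}\label{eq:view}
\nabla_jf(x)=F'(\xi)-\sum_{\nu\in O\text{ still to come}}c_\nu.
\end{equation}
On $\R^{m+T}$, with $\zeta_\nu=x^{(m+\nu)}$, define
\[
\tilde f=F(\xi)+\frac12\sum_{i\le m,\,i\ne j}(x^{(i)})^2+\frac12\sum_{\nu\le T}(\zeta_\nu-Z_\nu)^2
-\sum_{\nu\in O}c_\nu Z_\nu\,\chi\Big(\frac{\zeta_\nu}{Z_\nu}\Big)\psi\Big(\frac{\xi-\xi_\nu}{Z_\nu}\Big).
\]
The first three terms have a diagonal Hessian with entries in $[1,5b]$. The supremum norms of all Hessian entries of the last sum add up to at most $\sum_\nu C|c_\nu|/Z_\nu\le\mu$. Hence $\tilde f$ is $\mu$-strongly convex and satisfies Assumption~\ref{asm}.

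Run the method on $\tilde f$ under the following schedule. Worker $j$ keeps its times. Within the prefix, the times in $I_\nu$ go to worker $m+\nu$ for each $\nu\in O$, and all remaining times go to worker $m$. After the prefix, the padding times go in turn to all workers other than $j$. This schedule is fair.

\textbf{Worker $j$ cannot distinguish the runs.} We show by induction on time that $\xi$ is the same in both runs, and that worker $m+\nu$, $\nu\in O$, always receives the gradient $\zeta_\nu-Z_\nu$.

The coupling term in the gradient of worker $m+\nu$ is a multiple of $\chi'\psi$. At its initial read $\zeta_\nu=0$, so $\chi'=0$. At the reads that follow its iterations in $I_\nu$ we have $\xi=\xi_\nu$, so $\psi=0$. From then on, locking gives $\zeta_\nu\ge Z_\nu-\eps\ge2Z_\nu/3$, so $\chi=\chi'=0$.

Worker $j$ reads only at the start and directly after its own iterations. At such a read, the padding of every past $\nu\in O$ is complete, so its factor $\chi$ is $0$. Every $\nu\in O$ still to come has $\zeta_\nu=0$ and $|\xi-\xi_\nu|\le Z_\nu$, so $\chi=\psi'=1$. Thus $\nabla_j\tilde f$ equals the right-hand side of \eqref{eq:view}. Worker $j$ receives the same gradients at the same counter values, and so it writes the same values. This completes the induction.

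After the prefix, the $j$th partial derivative equals $F'(\xi)$ in both runs. Correctness on $\tilde f$ gives $|F'(\xi)|\le\eps$ at all large times, which is the claim.\qed

\subsection{Proof of Lemma~\ref{lem:lock}}

Suppose that no such set exists. Then every finite non-empty set of times after $k$ can be extended by finitely many later times, possibly none, so that $|\zeta-Z|>\eps$ after the last one. Start from $\{k+1\}$, make such an extension, append the largest time plus two, and repeat. The union is an infinite set with an infinite complement. Give this set to worker $i$, and give its complement to workers $1,\dots,i-1$ in turn. The schedule is fair. On the function $\frac12\sum_{l<i}(x^{(l)})^2+\frac12(x^{(i)}-Z)^2$, block $i$ then fails to be $\eps$-stationary infinitely often. This contradicts correctness.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Use the quadratic of Appendix~\ref{app:lower} with $m=2r+2$. By \eqref{eq:Hbounds} and \eqref{eq:Q}, every point of the initial level set has Euclidean norm at most $\sqrt{4bQ_r}\le2ba_r$. Hence $LD/\eps\le3b\sqrt m\,a_r$, and this ratio is invariant under rescaling.

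Take $b=\min\{\sqrt{\kappa/48},\ln\Lambda\}$, and let $r$ be the largest integer with $3b\sqrt{2r+2}\,a_r\le\Lambda$. For large $\Lambda$ we have $b\ge3$ and $r\ge1$. Since $2\theta\ge3/2$, we have $r\le2.5\ln\Lambda$. Maximality of $r$ gives $a_r=\Omega(\Lambda/\ln^{3/2}\Lambda)$. Moreover,
\[
\theta^r\ge e^{-r/b}\ge e^{-2.5}\Lambda^{-18/\sqrt\kappa}.
\]
As $(2\theta^2)^r=a_r\theta^r$, the fraction in \eqref{eq:K} is $\Omega(\Lambda^{1-18/\sqrt\kappa}/\ln^{9/2}\Lambda)$. It exceeds $1$ for large $\Lambda$, uniformly in $\kappa\ge432$. A $t$-resilient method with $t\ge r$ is $r$-resilient, so Theorems~\ref{thm:lower} and~\ref{thm:local} give the result.\qed

\section{Proof of Theorem~\ref{thm:friction}}\label{app:friction}

For $j=j_k$, define the predicted decrease
\[
W_k=R^{(j)}(x_k^{(j)})-R^{(j)}(x_{k+1}^{(j)})-\langle g_k,d_k\rangle.
\]
Comparing $d_k$ with $d=0$ in \eqref{eq:rule} gives $W_k\ge\eta\|d_k\|$. Set $u_0^{(i)}=0$ and
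\[
u_{k+1}^{(j_k)}=0,\qquad u_{k+1}^{(i)}=u_k^{(i)}+L_{ij_k}\|d_k\|\quad(i\ne j_k).
\]
Write $e_k=u_k^{(j_k)}$. By Assumption~\ref{asm},
\begin{equation}\label{eq:err}
\|g_k-\nabla_{j_k}f(x_l)\|\le e_k,\quad\forall l\in[k-\tau_k,k].
\end{equation}

\begin{lemma}\label{lem:V}
The sequence $V_k=P(x_k)-P^\star+2\delta\sum_iu_k^{(i)}\ge0$ satisfies
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-W_k/2-\delta e_k.
\end{equation}
Moreover, if $V_k-V_{k'}<\eps^2/(32L)$, then every block whose worker appears in $[k,k')$ is $\eps$-stationary at $x_{k'}$.
\end{lemma}

Under any schedule, $V_k$ is non-increasing and converges. By Lemma~\ref{lem:V}, the block of every worker that appears infinitely often is $\eps$-stationary at all large times. This gives (1). Since $V_0=\Delta$, the lemma also gives (2).

For (3), note that $P(x_k)-P^\star\le V_k\le\Delta$, so the iterates stay in the initial level set. Put $\lambda=\delta/D\le1$ and consider an epoch $[k,k')$. Let $l$ be the first iteration of worker $i$ in it. Then $x_l^{(i)}=x_k^{(i)}$, $k\in[l-\tau_l,l]$ and $e_l\ge u_k^{(i)}$. The vector $d=\lambda(x_\star^{(i)}-x_k^{(i)})$ is feasible in \eqref{eq:rule}. Convexity of $R^{(i)}$ and \eqref{eq:err} give
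\[
W_l\ge\lambda\Big(\langle\nabla_if(x_k),x_k^{(i)}-x_\star^{(i)}\rangle+R^{(i)}(x_k^{(i)})-R^{(i)}(x_\star^{(i)})-\eta\|x_k^{(i)}-x_\star^{(i)}\|\Big)-\delta e_l.
\]
Summing over $i$, and using \eqref{eq:V} and convexity of $f$, we obtain
\[
V_k-V_{k'}\ge\frac\lambda2\big(P(x_k)-P^\star-\eta D\big)+\frac\delta2\sum_iu_k^{(i)}\ge\frac\lambda4(V_k-\eps D).
\]
After $n$ epochs, therefore, $V\le\eps D+e^{-\lambda n/4}\Delta$. Since $4/\lambda=32LD/\eps$, we have $V\le2\eps D$ after at most $1+(32LD/\eps)\max\{0,\ln(\Delta/(\eps D))\}$ epochs. By Lemma~\ref{lem:V}, at most $64LD/\eps$ later epochs end at a point that is not $\eps$-stationary.\qed

\subsection{Proof of Lemma~\ref{lem:V}}

Let $j=j_k$. Smoothness in block $j$, \eqref{eq:err} and $\|d_k\|\le\delta$ give
\[
P(x_{k+1})\le P(x_k)-W_k+\delta e_k+\tfrac12\delta L_{jj}\|d_k\|.
\]
The sum $\sum_iu_k^{(i)}$ changes by $-e_k+\sum_{i\ne j}L_{ij}\|d_k\|$. Hence
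\[
V_{k+1}\le V_k-W_k-\delta e_k+2\delta L\|d_k\|.
\]
Since $2\delta L\|d_k\|=\eta\|d_k\|/2\le W_k/2$, this proves \eqref{eq:V}.

Suppose now that $V_k-V_{k'}<\eps^2/(32L)=\eta\delta/2$. By \eqref{eq:V}, $\sum_{l=k}^{k'-1}\|d_l\|<\delta$, and $e_l<\eta/2$ for all $l\in[k,k')$. Let $l$ be the last iteration of worker $i$ in this interval. The constraint in \eqref{eq:rule} is inactive at $d_l$, so some $\xi\in\partial R^{(i)}(x_{l+1}^{(i)})=\partial R^{(i)}(x_{k'}^{(i)})$ satisfies $\|g_l+\xi\|\le\eta$. Consequently,
\[
\|\nabla_if(x_{k'})+\xi\|\le\eta+e_l+L\delta\le\eta+\frac\eta2+\frac\eta4<\eps.
\]
\qed

\section{Proof of Theorem~\ref{thm:quorum}}\label{app:quorum}

In this section, $e_k$ is the quantity in Algorithm~\ref{alg}. It satisfies $\|g_k-\nabla_{j_k}f(x_k)\|\le e_k\le L\|x_k-x_{k-\tau_k}\|$. For an accepted step, it follows that
\begin{equation}\label{eq:acc}
f(x_{k+1})\le f(x_k)-\frac{\|g_k\|^2}{8L},\qquad\|\nabla_{j_k}f(x_k)\|\le\frac32\|g_k\|.
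\end{equation}
In particular, $f(x_k)$ is non-increasing.

\begin{lemma}\label{lem:pin}
Suppose that a round starts at time $s$, that $|S|\ge m-t$, and that every worker in $S$ appears at least twice in $[s,s')$. Then
\[
\|\nabla_Sf(x_s)\|^2\le128L(12\kappa)^{2t}\big(f(x_s)-f(x_{s'})\big).
\]
\end{lemma}

A worker belongs to $\mathcal C$ after its second iteration in a round at the latest. Hence a round has ended once $m-t$ workers have appeared twice since its start.

Suppose that the workers of a set $S$ with $|S|\ge m-t$ run in turn forever. Then there are infinitely many rounds. Since $f(x_k)$ converges, Lemma~\ref{lem:pin} shows that $\nabla_Sf\to0$ along their starting times. This proves resilience.

Now take four consecutive epochs. A round ends during the first two, so a new one starts at some time $s$ no later than the start of the third. Every worker appears twice in the last two. Lemma~\ref{lem:pin} with $S=[m]$, the inequality $\|\nabla f(x_s)\|^2\ge2\mu(f(x_s)-P^\star)$ and monotonicity give the stated contraction.\qed

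\subsection{Proof of Lemma~\ref{lem:pin}}

Let $G=\sqrt{8L(f(x_s)-f(x_{s'}))}$. By \eqref{eq:acc}, the steps accepted in $[s,s')$ satisfy $\sum\|g_k\|^2\le G^2$.

\textbf{All but $t$ gradients are small.} The round that starts at $s$ ends by time $s'$, and each block moves at most twice in it. Let $\ell_i$ be the distance travelled by block $i$ in this round, and let $v_j=\sum_iL_{ji}\ell_i$. Then $\|\ell\|^2\le2G^2/(4L^2)$, so $\|v\|\le L\|\ell\|\le G$.

Let $\mathcal C$ be the set of $m-t$ workers that ends the round. If $j$ joined it at iteration $k$, then $k-\tau_k\ge s$. Hence $e_k\le v_j$ and $\|g_k-\nabla_jf(x_s)\|\le v_j$. If that step was not accepted, then $\|g_k\|\le2v_j$. Combining the accepted and the rejected steps gives
\[
\|\nabla_{\mathcal C}f(x_s)\|\le G+3\|v\|\le4G.
\]

\textbf{A gap among the other gradients.} Start with $U=\mathcal C$ and $\rho=4G$. While some $j\notin U$ has $\|\nabla_jf(x_s)\|\le11\kappa\rho$, add it to $U$ and replace $\rho$ by $12\kappa\rho$. After at most $t$ such steps,
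\[
4G\le\rho\le4G(12\kappa)^t,\qquad\|\nabla_Uf(x_s)\|\le\rho,\qquad\|\nabla_jf(x_s)\|>11\kappa\rho\quad\forall j\notin U.
\]

\textbf{The gap confines the iterate.} Suppose that only blocks in $U$ have moved between times $s$ and $k$. Strong convexity and $f(x_k)\le f(x_s)$ give $\frac\mu2\|x_k-x_s\|^2\le\rho\|x_k-x_s\|$. Therefore
\begin{equation}\label{eq:pinned}
\|x_k-x_s\|\le2\rho/\mu,\qquad\|\nabla_jf(x_k)\|>9\kappa\rho\quad\forall j\notin U.
\end{equation}
By \eqref{eq:acc}, a step by $j\notin U$ accepted at such a time $k<s'$ would have $\|g_k\|>6\kappa\rho\ge G$, which is impossible. By induction, no worker outside $U$ has an accepted step in $[s,s')$, and \eqref{eq:pinned} holds throughout this interval.

Finally, suppose that some $j\in S$ lies outside $U$. By its second iteration after $s$, worker $j$ has applied the acceptance test to a gradient read at a time $k-\tau_k\ge s$. Indeed, either it does so at that iteration, or it skips the test because it has already done so in the current round. By \eqref{eq:pinned}, this gradient has $\|g_k\|>9\kappa\rho$ and $e_k\le4\kappa\rho$. The step is therefore accepted, a contradiction. Hence $S\subseteq U$, and $\|\nabla_Sf(x_s)\|\le4G(12\kappa)^t$.\qed

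\end{document}
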